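# Prediction of Stationary Sequences under Exponential Penalties

Claude

*Autonomous unpublished manuscript*

A single prediction method is constructed for all stationary sequences over a finite alphabet. For any fixed number of steps ahead and any $0<\alpha<1$, its logarithmic error $r$ satisfies $E\,2^{\alpha|r|}\to1$ without averaging over time, and the time averages of $2^{\alpha|r|}$ tend to 1 almost surely. No method has either property for $\alpha=1$. The method retains the optimal redundancy on stationary Markov sources. For one-step prediction, we find all nonnegative lower semicontinuous error criteria whose mean a consistent method can bring to zero on every stationary source.

### 1. Introduction

Suppose that a stationary process $X_0,X_1,\dots$ with unknown law $\mu$ takes values in an alphabet $A$ of $m$ letters, $2\le m<\infty$. A prediction assigns probabilities to the possible values of the next $n$ letters. Its accuracy is usually measured logarithmically, but underestimating a probability may be far more costly than the logarithm indicates. For example, let a resource be divided in advance among the possible continuations, and let the work on the actual continuation take a time inversely proportional to its share. Rare gross underestimates can make the mean time grow without bound while the mean logarithmic error tends to zero.

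Our main result is a prediction method that withstands such penalties, up to the limit of what is possible. Informally, we take a frequency estimate, keep a record of the reciprocals of the probabilities given to the words that actually occurred, and move the prediction toward the uniform distribution when this record becomes too large. The result is then used to bound from below the probabilities supplied by a universal code.

We now fix notation. Write $X_s^t=X_s\dots X_t$ and $\log=\log_2$, and let $\|\cdot\|$ be the sum of the absolute values of the coordinates. A prediction method $\pi$ specifies a distribution $\pi_t$ of $X_t$ for every value of $X_0^{t-1}$. It therefore defines a measure on sequences and conditional distributions $\pi_t^n$ of $X_t^{t+n-1}$. The prediction error is

$$r(\mu,\pi,t,n)=\log\frac{\mu_t^n(X_t^{t+n-1})}{\pi_t^n(X_t^{t+n-1})}.$$

We call $\pi$ *consistent* if $T^{-1}\sum_{t<T}E_\mu\|\mu_t-\pi_t\|\to0$ for every stationary ergodic $\mu$. For nonnegative random variables, $\xi_t\Rightarrow0$ means that both $E\xi_t\to0$ and $T^{-1}\sum_{t<T}\xi_t\to0$ almost surely (a.s.).

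Ryabko [1, Theorem 1] proved that a mixture $\rho$ of the Krichevsky–Trofimov measures [2] satisfies

$$\frac1T\sum_{t<T}r(\mu,\rho,t,n)\to0\quad\text{a.s.},\qquad \frac1T\sum_{t<T}E_\mu r(\mu,\rho,t,n)\to0\tag{1}$$

for all stationary $\mu$ and all $n$. He also showed that $\rho$ has the optimal rate on Markov sources [1, Theorem 2]. No method allows the time average to be removed from the first relation [1, 3]. In the second it can be removed by using other methods [4, 5]. Morvai and Weiss [6] gave a simple estimate for which both the pathwise time average and the mean of the variation distance tend to zero. Such convergence suffices for all bounded losses [7], and a prescribed loss satisfying a domination condition is treated in [8].

Stronger criteria have been studied in other settings. The $\chi^2$ and other $f$-divergences are considered in [9] for independent observations, and in [10] for Markov chains with transition probabilities bounded away from zero. One forecast serving all bounded proper losses is constructed in [11]. Frongillo, Luo, Mehta, and Schneider [12] recently covered unbounded proper losses as well, and theirs is the closest predecessor of our Proposition 1. In [11, 12], the cumulative loss of one-step forecasts is compared with that of the best constant action.

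Here the comparison is with the true conditional distribution of an arbitrary stationary source. One measure serves all horizons $n$, and its mean error converges without time averaging. We replace $r$ in (1) by penalties that may grow at any rate $o(2^r)$ as $r\to+\infty$, and prove that this order cannot be improved. The measure $\rho$ itself does not admit this strengthening.

Several ingredients are borrowed. Averaging over the origin of the observations is a known way of turning codes into predictors [4, 13]. The projection inequality below is a case of Csiszár's [14]. Controlling running sums is in the spirit of Blackwell [15]. Counterexamples that imitate a simple source for a long time go back to [3, 16].

Section 2 describes the method and its properties, and Sec. 3 shows that these properties cannot be extended. An example is discussed in Sec. 4. Most proofs are collected in the Appendix.

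### 2. Prediction for the Class of Stationary Processes

Let $u$ be the uniform distribution on $A$. The measure $\rho_k$ of [2] generates its first $k$ letters uniformly. Afterwards it gives the letter $a$ the probability $(n_{ca}+1/2)/(n_c+m/2)$, where $c$ consists of the last $k$ letters, $n_{ca}$ counts the previous occurrences of $ca$, and $n_c=\sum_a n_{ca}$. Fix positive weights $\lambda_k$ summing to 1 and put $\rho=\sum_{k\ge0}\lambda_k\rho_k$.

Let $K(t)=\max(1,\lfloor\log\log t\rfloor)$, with $K(0)=K(1)=1$. For any method $\pi$, put

$$W_t^n(\pi)=\frac1{m^n\,\pi_t^n(X_t^{t+n-1})}=\prod_{i<n}\frac1{m\,\pi_{t+i}(X_{t+i})},\qquad W^0_t=1.$$

We construct four measures $\beta,\zeta,\tau,\sigma$ in succession.

The first is the estimate of [6]. For $t\ge2$, take the longest nonempty suffix of $X_0^{t-1}$ that has length at most $\max(1,\lfloor0.1\log_m(t-1)\rfloor)$ and at least $\sqrt{t-1}$ earlier occurrences. Let $\beta_t$ be the empirical distribution of the letters following these occurrences. If there is no such suffix, or if $t<2$, put $\beta_t=u$. By part (B) of the theorem in [6] and the remark following it, every stationary $\mu$ satisfies

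$$\frac1T\sum_{t<T}\|\beta_t-\mu_t\|\to0\quad\text{a.s.}\tag{2}$$

The measure $\zeta$ is defined recursively. The sums $S_t^n=\sum_{s=0}^{t-n}W_s^n(\zeta)$ are known before $X_t$ is observed. Let $J_t$ be the largest positive integer $j\le K(t)$ such that $S_t^n\le(1+1/j)t$ for all $1\le n\le j$, and let $J_t=1$ if there is none. Put

$$\zeta_t=(1-1/J_t)\beta_t+u/J_t,\qquad \tau_t=\frac1{t+1}\sum_{s=0}^t\zeta(\,\cdot\mid X_s^{t-1}).\tag{3}$$

In the second formula, the method $\zeta$ is started afresh at time $s$.

The last step makes the method optimal on Markov sources. It needs special provision for transitions that have not been observed. Call a position $s$ *$N$-new* if the word $X_{s-K(N)}^s$ does not also end at any of the positions $s-N,\dots,s-1$. For $t\ge8$, let $N$ be the power of two with $4N\le t<8N$. A *shock* occurs at $t$ if $t$ is $N$-new and none of $t-N,\dots,t-1$ is. There are no shocks for $t<8$. Let $U_t$ be the set of letters whose appearance at time $t$ would produce a shock. Define

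$$\varepsilon_t=\frac1{2\sqrt{K(t)}},\qquad b_t(a)=\begin{cases}(1-\varepsilon_t)\tau_t(a),&a\notin U_t,\\0,&a\in U_t,\end{cases}$$

$$\delta_t=\frac1{t+1}\sum_{i=0}^t\frac{W^i_{t-i}(\tau)}{2^{i+3}B_i},\qquad B_0=1,\quad B_i=4i^{2i+2}\ \ (i\ge1).\tag{4}$$

We show in the Appendix that $\delta_t\le1/4$. Put $\delta'_t=1/2$ if a shock occurred at one of the times $t-K(t),\dots,t-1$, and $\delta'_t=\delta_t$ otherwise.

For $c\in A^k$ and $a\in A$, let $\rho_{k,c,a}$ be the modification of $\rho_k$ that, after the context $c$, forbids $a$ and applies the Krichevsky–Trofimov rule to the other $m-1$ letters. Put

$$\rho'=\frac12\rho+\frac12\sum_k\lambda_km^{-k-1}\sum_{c,a}\rho_{k,c,a}.$$

For a positive distribution $q$ and a vector $l\ge0$ with $\sum_a l(a)<1$, let $\Pi(l,q)$ be the distribution $\max(l(a),zq(a))$, where $z\in(0,1]$ is determined by normalization. Our method is

$$\sigma_t=\Pi\bigl(\delta'_tu,\ \Pi(b_t,\rho'_t)\bigr).\tag{5}$$

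**THEOREM 1.** Let $\mu$ be stationary and $n\ge1$.

1) We have $\|\mu_t^n-\sigma_t^n\|\Rightarrow0$. Moreover, with a constant $C$ depending only on $m$ and $n$,

$$\frac1T\sum_{t<T}\frac1{\sigma_t^n(X_t^{t+n-1})}\le C,\qquad E_\mu\frac1{\sigma_t^n(X_t^{t+n-1})}\le C.\tag{6}$$

The first inequality holds for every sequence and every $T$, and the second for every $t$.

2) Let $\varphi:\mathbb R\to[0,\infty)$ be continuous, with $\varphi(0)=0$ and

$$\varphi(r)=o(2^r)\quad(r\to+\infty),\qquad\varphi(r)=O(2^{|r|})\quad(r\to-\infty).\tag{7}$$

Then

$$\lim_{t\to\infty}E_\mu\varphi\bigl(r(\mu,\sigma,t,n)\bigr)=0.\tag{8}$$

If, in addition, $\varphi(r)=O(2^{\alpha|r|})$ as $r\to-\infty$ for some $0<\alpha<1$, then

$$\lim_{T\to\infty}\frac1T\sum_{t<T}\varphi\bigl(r(\mu,\sigma,t,n)\bigr)=0\quad\text{a.s.}\tag{9}$$

The choice $\varphi(r)=|r|$ already gives both relations (1) for $\sigma$. The choice $\varphi(r)=2^{\alpha|r|}-1$ gives the convergence stated in the abstract.

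The same measure serves all decision problems. Let $\ell(b,v)\in[0,\infty)$ be the loss from an action $b$ when the continuation is $v\in A^n$. The set of actions is arbitrary, and $\ell$ need not be bounded. Put $H(p)=\inf_b\sum_vp(v)\ell(b,v)$. Then $H(\mu_t^n)$ is the optimal conditional mean loss for an observer who knows $\mu$.

**Proposition 1.** Let the actions $a_t=a_t(X_0^{t-1})$ satisfy $\sum_v\sigma_t^n(v)\ell(a_t,v)\le H(\sigma_t^n)+e_t$ for some numbers $e_t\to0$. Put $\Delta_t=\ell(a_t,X_t^{t+n-1})-H(\mu_t^n)$. For every stationary $\mu$,

$$E_\mu\Delta_t\to0,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\Delta_t\le0\quad\text{a.s.}$$

These gains do not affect the rate on Markov sources, even when some transitions are forbidden.

**THEOREM 2.** For every stationary Markov measure $\mu$ with memory $k\ge0$,

$$\frac1T\sum_{t<T}E_\mu r(\mu,\sigma,t,1)\le\frac{(m-1)m^k}{2T}\log T+O(1/T).$$

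The constant in the remainder may depend on $\mu$. The leading term is the optimal one of [1, Theorem 2].

### 3. Limits of Prediction of Stationary Sequences

We first show that a change of measure was necessary.

**Proposition 2.** For any $\alpha>0$ and $n>3+3/\alpha$, there is a stationary $\mu$, a countable mixture of Markov measures, such that $E_\mu2^{\alpha r(\mu,\rho,t,n)}\to\infty$ as $t\to\infty$.

Now consider a general *error criterion* $g(p,q,v)\in[0,\infty]$. Here $p$ is the true distribution on $A^n$, $q$ is the predicted one, and $v$ is the outcome. We require only that $g$ be lower semicontinuous on the set where $q$ is positive. Put

$$d(p,q)=\sum_{v:\,p(v)>0}p(v)g(p,q,v),\qquad R(p,q)=\sum_v\frac{p(v)}{q(v)},$$

and write $g_t(\mu,\pi)=g(\mu_t^n,\pi_t^n,X_t^{t+n-1})$. Call $g$ *admissible* if for every $\eta>0$ there is a constant $C$ such that

$$d(p,q)\le\eta R(p,q)+C\|p-q\|\quad\text{for all }p\text{ and all positive }q.\tag{10}$$

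**THEOREM 3.** 1) If $g$ is admissible, then $E_\mu g_t(\mu,\sigma)\to0$ for every stationary $\mu$.

2) If $n=1$ and $g$ is not admissible, then for every consistent $\pi$ there are a stationary ergodic $\mu$ and a number $c>0$ such that

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}g_t(\mu,\pi)\ge c\ \ \text{a.s.},\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}E_\mu g_t(\mu,\pi)\ge c.\tag{11}$$

Part 1 follows at once from Theorem 1, since $E_\mu R(\mu_t^n,\sigma_t^n)$ is the expectation in (6).

Apply part 2 to $g=\varphi(\log(p(v)/q(v)))$, with $g=0$ when $p(v)=0$. Taking $p(a)=1$ and $q(a)=2^{-r}$ in (10) gives the first condition in (7). Taking $q=u$ and $p(a)=2^r/m$, $r<0$, gives the second. Thus, if either condition in (7) fails, no consistent method satisfies (8) for all stationary ergodic sources, and none satisfies (9).

For $\varphi(r)=2^{|r|}-1$, either relation would itself imply consistency, because $E\|\mu_t-\pi_t\|=2E(1-2^{-r})_+\le2E\min(1,|r|)$. Hence no method at all reaches the exponent $\alpha=1$. At this exponent the best possible value can be found exactly.

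**Proposition 3.** The measure $\tau$ in (3) is consistent. For every stationary $\mu$ and every $n$,

$$\limsup_{t\to\infty}E_\mu2^{r(\mu,\tau,t,n)}\le m^n,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}2^{r(\mu,\tau,t,n)}\le m^n\ \ \text{a.s.}$$

Conversely, for every consistent $\pi$ and every $n$, some stationary ergodic $\mu$ satisfies (11) with $g_t=2^{r(\mu,\pi,t,n)}$ and $c=m^n$.

### 4. Discussion and Examples

Consider again the division of a resource. An action is a positive distribution $b$ on $A^n$, and $\ell(b,v)=1/b(v)$. The optimal mean time is $H(p)=(\sum_v\sqrt{p(v)})^2\le m^n$. The best response to a prediction $q$ is proportional to $\sqrt q$, and it takes time at least $q(v)^{-1/2}\ge2^{r/2}$. By Proposition 2, for $n=10$ there is a stationary source on which the mean time under $\rho$ tends to infinity. By Proposition 1, the mean time under $\sigma$ approaches the optimum for every stationary source and every $n$.

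Theorem 3 also settles the question for the divergences $\sum_vq(v)f(p(v)/q(v))$, where $f\ge0$ is convex, $f(1)=0$, and $f(0)=f(0+)$. Such a divergence is admissible exactly when $f(0)<\infty$ and $f(x)=o(x^2)$ as $x\to\infty$. Sufficiency follows from $f(x)\le\eta x^2+C|x-1|$, and necessity from the substitutions used in Sec. 3. In particular, universal prediction in the $\chi^2$ sense is impossible for stationary sources, although it is possible for independent observations [9].

Two points are left open. We do not know the weakest condition at $-\infty$ under which (9) can be achieved. Also, the exact constant $m^n$ is obtained for $\tau$, whereas Theorem 2 is proved for $\sigma$. We do not claim that one measure has both properties.

#### APPENDIX

Extend $\mu$ to two-sided sequences, and let $p_t$ be the conditional distribution of $X_t$ given all earlier letters. We use the following standard facts.

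(a) $\|\mu_t-p_t\|\Rightarrow0$, by the martingale convergence theorem and the ergodic theorem.

(b) Replacing conditional distributions one at a time gives

$$\|\mu_t^n-\pi_t^n\|\le\sum_{i<n}E_\mu\bigl(\|\mu_{t+i}-\pi_{t+i}\|\bigm|X_0^{t-1}\bigr).$$

(c) Let $(\mathcal F_t)$ be a filtration, let $Y_t$ be $\mathcal F_{t+n}$-measurable, and let $\sup_tE|Y_t|^a<\infty$ for some $a>1$. Then the time averages of $Y_t-E(Y_t\mid\mathcal F_t)$ tend to zero a.s. This is the martingale strong law [17, Theorem 2.18], applied to each residue class modulo $n$.

(d) Let $L_k(y)$ be the maximum, over transition tables of memory $k$, of the product of the transition probabilities along the word $y$. By Stirling's formula,

$$\rho_k(y)\asymp L_k(y)\prod_{c\in A^k}(n_c+1)^{-(m-1)/2},$$

with constants depending only on $m$ and $k$. For words not containing $ca$, the same holds for $\rho_{k,c,a}$, with $m-2$ in place of $m-1$ in the factor belonging to $c$.

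(e) Let $D$ denote the Kullback–Leibler divergence and let $q^*=\Pi(l,q)$. Then

$$q^*\ge l,\qquad q^*\ge\Bigl(1-\sum_al(a)\Bigr)q,\qquad D(p\|q^*)\le D(p\|q)\ \text{ if }p\ge l.$$

The second inequality follows from $1\le\sum l+z$. For the third, note that $h=\log(q^*/(zq))$ is nonnegative and vanishes unless $q^*=l\le p$. Hence $D(p\|q)-D(p\|q^*)=\log z+\sum ph\ge\log z+\sum q^*h=D(q^*\|q)\ge0$.

**LEMMA 1.** For every sequence, $\sum_{t<T}W_t^n(\zeta)\le4n^{n+2}T$. For stationary $\mu$, a.s.,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}W_t^n(\zeta)\le1,\qquad\frac1T\sum_{t<T}\|\zeta_t-p_t\|\to0.$$

**Proof.** Fix $j\ge n$, and let $T_0$ be the last $t\in[0,T]$ with $S_t^n\le(1+1/j)t$. Then $J_t\le j$ for $T_0<t\le T$. Each factor $1/(m\zeta_t(X_t))$ is at most $J_t\le K(t)$, so

$$S_T^n\le(1+1/j)T_0+nK(T)^n+\sum_{s=T_0+1}^{T-n}W_s^n(\zeta),\tag{A.1}$$

and the terms of the last sum are at most $j^n$. Take $j=n$ and use $K(T)^n\le n^ne^{K(T)-1}\le n^nT$. This gives $S_T^n\le4n^{n+1}T$, and the first assertion follows because $T+n-1\le nT$.

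For general $j\ge n$, put $\gamma_t=\max(1/J_t,1/j)$ and

$$Y_s=\prod_{t=s}^{s+n-1}\frac1{m(1-\gamma_t)p_t(X_t)+\gamma_t}\le j^n.$$

The function $x/(m(1-\gamma)x+\gamma)$ is concave in $x$. Therefore

$$\sum_a\frac{p_t(a)}{m(1-\gamma_t)p_t(a)+\gamma_t}\le1.$$

Successive conditioning gives $E(Y_s\mid X_{-\infty}^{s-1})\le1$.

In the last sum of (A.1) we have $\gamma_t=1/J_t$ at all the times involved. Comparing the products factor by factor, we obtain

$$|W_s^n(\zeta)-Y_s|\le mj^{n+1}\sum_{i<n}\|\beta_{s+i}-p_{s+i}\|.$$

Consequently,

$$S_T^n\le(1+1/j)T+nK(T)^n+nmj^{n+1}\sum_{t<T}\|\beta_t-p_t\|+2M_T,\tag{A.2}$$

where $M_T=\max_{t\le T}\bigl|\sum_{s<t}(Y_s-E(Y_s\mid X_{-\infty}^{s-1}))\bigr|$. By (2), (a), and (c), the last three terms are $o(T)$ a.s. Since $j$ is arbitrary, $\limsup S_T^n/T\le1$ for every $n$. It follows that $J_t\to\infty$, and (2) and (a) give the final assertion. Q.E.D.

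**LEMMA 2.** For every sequence, $\sum_{t<T}W_t^n(\tau)\le B_nT$. For stationary $\mu$ we have $\|\tau_t-p_t\|\Rightarrow0$, $EW_t^n(\tau)\le B_n$, and

$$\limsup_{t\to\infty}EW_t^n(\tau)\le1,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}W_t^n(\tau)\le1\ \ \text{a.s.}$$

**Proof.** Let $f_t\ge0$ be functions of the sequence whose time averages never exceed $C$ and have upper limit at most $c$ a.s. Write $f_t^{(s)}$ for $f_t$ evaluated on the sequence shifted by $s$, and put

$$\bar f_t=\frac1{t+1}\sum_{s=0}^tf_{t-s}^{(s)}.$$

By stationarity and Fatou's lemma, $E\bar f_t\le C$ and $\limsup E\bar f_t\le c$. We claim that the time averages of $\bar f_t$ obey the same two bounds as those of $f_t$.

Put $h_s=\sum_{t=s}^{T-1}1/(t+1)$, so that $\sum_{s<T}h_s=T$. Summation by parts shows that the contribution of a given $s$ to $\sum_{t<T}\bar f_t$ is at most $Ch_s$. This proves the first bound.

For $\eta>0$, the variable $Z=\sup_{j\ge0}\bigl(\sum_{t<j}f_t-(c+\eta)j\bigr)$ is a.s. finite. If $Z^{(s)}\le z$, the same contribution is at most $(c+\eta)h_s+z/(s+1)$. Thus

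$$\sum_{t<T}\bar f_t\le(c+\eta)T+z(1+\ln T)+C\sum_{t<T}\frac1{t+1}\sum_{s=0}^t\mathbf 1\{Z^{(s)}>z\}.$$

Divide by $T$, apply the ergodic theorem, and let $z\to\infty$ and $\eta\to0$. This proves the claim.

Taking $f_t=\|\zeta_t-p_t\|$ and $c=0$ gives $\|\tau_t-p_t\|\le\bar f_t\Rightarrow0$.

Now take $f_t=W_t^n(\zeta)$ and $c=1$. In the sums (3) defining $\tau_t,\dots,\tau_{t+n-1}$, retain only the terms with $s\le t$. The function $1/(x_1\cdots x_n)$ is convex for positive arguments, so

$$W_t^n(\tau)\le\Bigl(\frac{t+n}{t+1}\Bigr)^n\bar f_t.$$

The first factor is at most $n^n$ and tends to 1. Lemma 1 now gives the remaining assertions. Q.E.D.

Lemma 2 and the bound $W^i_{t-i}(\tau)\le K(t)^i\le B_ie^{K(t)}$ show that

$$\frac1{8(t+1)}\le\delta_t\le\min\Bigl(\frac14,\frac{e^{K(t)}}{t+1}\Bigr),\qquad E\delta_t\le\frac1{4(t+1)}.\tag{A.3}$$

**Proof of Theorem 1.** Let $I_s$ be the indicator of a shock at $s$. For fixed $N$, the $N$-new positions whose $N$ predecessors are not $N$-new lie more than $N$ apart. Hence $[4N,8N)$ contains at most four shocks, and stationarity gives $EI_s\le1/N$ on this interval. Therefore

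$$\sum_{s<T}(s+1)I_s\le16T,\qquad E(s+1)I_s\le8.\tag{A.4}$$

By (e), $\sigma_t\ge\delta'_tu$ and $\sigma_t\ge(1-\delta'_t)b_t$. The latter inequality implies

$$\|p_t-\sigma_t\|\le\|p_t-\tau_t\|+2\varepsilon_t+2\bigl(\delta'_t+p_t(U_t)\bigr).$$

Since $Ep_t(U_t)=EI_t$, the last term has mean $O(K(t)/t)$ by (A.3) and (A.4). Its sum with weights $1/(t+1)$ is therefore a.s. finite, and its time averages tend to zero by Kronecker's lemma. Thus $\|p_t-\sigma_t\|\Rightarrow0$. Facts (a)–(c) now give $\|\mu_t^n-\sigma_t^n\|\Rightarrow0$.

To prove (6), suppose first that $K(t)\ge n$. At a time $s$ without a shock, $\sigma_s(X_s)\ge\tau_s(X_s)/4$. If $[t,t+n)$ contains no shock, then $W_t^n(\sigma)\le4^nW_t^n(\tau)$.

Otherwise, let $s=t+i$ be the first shock in this interval. The factors of $W_t^n(\sigma)$ before $s$ have product at most $4^iW_t^i(\tau)$. By (4), the factor at $s$ is at most

$$1/\delta_s\le2^{i+3}B_i(s+1)/W_t^i(\tau).$$

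Each later factor is at most 2, since $\delta'=1/2$ at those times. In both cases,

$$W_t^n(\sigma)\le4^nW_t^n(\tau)+C_n\sum_{s=t}^{t+n-1}(s+1)I_s$$

with a constant $C_n$. For the finitely many $t$ with $K(t)<n$, (A.3) gives $W_t^n(\sigma)\le(8(t+n))^n$. Lemma 2 and (A.4) now yield (6).

For part 2, write $r_t=r(\mu,\sigma,t,n)$. The variable $2^{r_t}$ does not exceed the reciprocal probability in (6). Also,

$$E2^{-r_t}\le1,\qquad E\bigl(|2^{-r_t}-1|\bigm|X_0^{t-1}\bigr)\le\|\mu_t^n-\sigma_t^n\|.$$

Given $\eta>0$, choose $r^*$ such that $\varphi(r)\le\eta2^r$ for $r>r^*$, and put $\psi(r)=\varphi(r)\mathbf 1\{r\le r^*\}$. By continuity and (7),

$$\varphi(r)\le\eta2^r+\psi(r),\qquad\psi(r)\le\eta+C_\eta|2^{-r}-1|.$$

Hence $\limsup E\varphi(r_t)\le\eta(C+1)$, which proves (8). Under the additional assumption, $E\psi(r_t)^{1/\alpha}$ is bounded. By (c), we may then replace $\psi(r_t)$ by its conditional mean in the time average. The same bound $\eta(C+1)$ results, and (9) follows. Q.E.D.

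**Proof of Proposition 1.** The function $H$ is finite and upper semicontinuous, being an infimum of nonnegative linear functions. It is lower semicontinuous because $H(q)\ge H(p)\min_{p(v)>0}q(v)/p(v)$. Hence it is uniformly continuous.

Let $q=\sigma_t^n$ and $w=q(v)$, and let $q'$ be $q$ conditioned on the complement of $v$. Then $\|q-q'\|=2w$ and

$$w\,\ell(a_t,v)\le H(q)+e_t-(1-w)H(q').$$

Given $\eta>0$, the right side is at most $\eta$ when $t$ is large and $w$ is below some $w_0>0$. For $w\ge w_0$, the loss is bounded by a constant $M$. Thus, for large $t$,

$$\ell(a_t,v)\le\eta/\sigma_t^n(v)+\min(\ell(a_t,v),M).$$

The conditional mean of the last term is at most $H(\sigma_t^n)+e_t+M\|\mu_t^n-\sigma_t^n\|$. Apply part 1 of Theorem 1, fact (c), and the uniform continuity of $H$, and let $\eta\to0$. Since $E\Delta_t\ge0$, both assertions follow. Q.E.D.

**Proof of Theorem 2.** Say that an event depending on $t$ is *overwhelming* if its complement has probability $O(t^{-j})$ for every $j$. We first show that the event

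$$p_t\ge b_t,\qquad\delta'_t=\delta_t\tag{A.5}$$

is overwhelming. Since $\mu$ is a finite mixture of irreducible chains with a common transition table, we may assume irreducibility for this purpose.

There are $L$ and $\vartheta>0$ such that, from any state, any word of length $i$ and positive probability appears within $L+i$ steps with probability at least $\vartheta^{L+i}$. A union bound shows that the following event $F_t$ is overwhelming: every word of positive probability and length at most $K(t)+1$ occurs in every segment of $X_0^{t-1}$ of length $\lceil t^{1/3}\rceil$. For large $t$, on $F_t$ there are no shocks among the last $K(t)$ positions, every letter with $p_t(a)=0$ belongs to $U_t$, and $\beta_t$ uses a suffix of length at least $k$.

The letters following successive occurrences of a fixed word of length at least $k$ are independent and identically distributed. Apply Hoeffding's inequality to all the words and counts that $\beta_t$ may use. It follows that $\|\beta_t-p_t\|\le t^{-1/5}$ is overwhelming, and hence so is $\sum_{t<T}\|\beta_t-p_t\|\le T^{0.9}$.

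Now use (A.2) with $j=2K(T)$ and all $n\le K(T)$. Here $j^{n+1}=T^{o(1)}$, so $M_T\le T^{0.9}$ is overwhelming by Azuma's inequality. On these events, for large $T$,

$$S_T^n\le\Bigl(1+\frac1{2K(T)}\Bigr)T+T^{0.9+o(1)}\le\Bigl(1+\frac1{K(T)}\Bigr)T.$$

Thus $J_T=K(T)$ and $\|\zeta_T-p_T\|\le3/K(T)$. By stationarity, the same reasoning applies to all the terms of (3) with $s\le t-\sqrt t$. Since $K(\lceil\sqrt t\rceil)\ge K(t)-1$, the event $\|\tau_t-p_t\|\le4/K(t)$ is overwhelming. As $\varepsilon_tK(t)\to\infty$, for large $t$ it implies $b_t(a)\le p_t(a)$ whenever $p_t(a)>0$. Together with $F_t$, this proves that (A.5) is overwhelming.

By (A.3), we always have $D(p_t\|\sigma_t)=O(\log(t+2))$. The failures of (A.5) therefore contribute $O(1)$ to $\sum_tE\,r(\mu,\sigma,t,1)$. Recall also that $\mu_t=p_t$ for $t\ge k$.

Suppose that all words of length $k+1$ have positive probability. Then $p_t\ge\delta_tu$ for large $t$. On (A.5), two applications of (e) give $D(p_t\|\sigma_t)\le D(p_t\|\rho'_t)$. The chain rule, the bound $\rho'\ge\lambda_k\rho_k/2$, and (d) prove the theorem in this case.

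Suppose instead that $\mu(ca)=0$ for some $c\in A^k$ and $a\in A$. On (A.5), fact (e) gives

$$D(p_t\|\sigma_t)\le D(p_t\|\rho'_t)-\log(1-\delta_t)\le D(p_t\|\rho'_t)+2\delta_t.$$

By (A.3), the additional terms contribute at most $\frac12\log T+O(1)$ in the mean. Applying (d) to the component $\rho_{k,c,a}$ of $\rho'$, we obtain

$$\sum_{t<T}ED(\mu_t\|\rho'_t)\le\frac{(m-1)m^k-1}2\log T+O(1).$$

Adding the two bounds completes the proof. Q.E.D.

**Proof of Proposition 2.** Fix a letter $1\in A$, and choose $k\ge1$ with $(m-1)(m^{k+1}-1-m^k)\ge2n$. For $0\le e\le1/2$, let $\nu_e$ be the following stationary chain. After a run of exactly $k$ ones, the letter 1 has probability $e$ and the other letters are equiprobable. In all other situations the next letter is uniform.

The chain $\nu=\nu_0$ forbids $1^{k+1}$ and has memory exactly $k$. Its stationary law is unique, so $\nu_e(y)\to\nu(y)$ as $e\to0$ for every word $y$. Put $\mu=\sum_{j\ge2}\nu_{1/j}/(j(j-1))$. For large $t$ and any word $y$ of length $t$ ending in $1^k$, the term $j=t$ gives

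$$\mu(y1^n)\ge c\,t^{-3}\nu(y).\tag{A.6}$$

Here and in the rest of this proof, $c$ denotes positive constants.

Let $Y$ be a word of length $t$ with law $\nu$, and let $O_P$ denote a bound in probability. Put $\Lambda=t^{-(m-1)m^k/2}\nu(Y)$. By (d), $\rho(Y)\ge c\Lambda$. We show that

$$\rho(Y1^n)=O_P(t^{-n}\Lambda)\quad\text{on the event that }Y\text{ ends in }1^k.\tag{A.7}$$

For $j<k$, the ratio $\rho_j(Y)/\nu(Y)$ tends to zero exponentially a.s., since the conditional entropy of order $j$ exceeds the entropy of $\nu$.

For fixed $j\ge k$, the likelihood ratio $L_j(Y)/\nu(Y)$ is $O_P(1)$ [18]. Let $N_j$ be the number of words of length $j$ and positive $\nu$-probability. Each has positive limiting frequency, so (d) gives

$$\rho_j(Y)=O_P\bigl(t^{-(m-1)N_j/2}\nu(Y)\bigr).$$

For $j>k$ this is $O_P(t^{-n}\Lambda)$, because $N_j\ge m^{k+1}-1$. For $j=k$ it is $O_P(\Lambda)$. In this case each of the $n$ appended ones follows the context $1^k$ and receives probability $O_P(1/t)$.

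It remains to treat all $j\ge J$ together, for a suitable $J>k$. Let $\tilde\rho_j$ be the method obtained from $\rho_j$ by conditioning the next letter to differ from 1 whenever the last $k$ letters are ones. Let $Q$ be the number of words of length $J$ and positive $\nu$-probability that end in $1^k$. After the $(i+1)$-st occurrence of such a word, $\rho_j$ gives the letter 1 probability at least $1/(2i+m)$. Since $\prod_{i<N}(1-1/(2i+m))=O(N^{-1/2})$, we obtain

$$\sup_{j\ge J}\rho_j(Y)/\tilde\rho_j(Y)=O_P(t^{-Q/2}).$$

The variable $\sum_j\lambda_j\tilde\rho_j(Y)/\nu(Y)$ has mean at most 1. Choosing $J$ so that $Q\ge2n+(m-1)m^k$ proves (A.7).

Finally, $\mu(Y)/\nu(Y)$ also has mean at most 1. Thus, for large $t$, there is a set of words $y$ ending in $1^k$, of $\nu$-probability at least $\nu(1^k)/2$, on which $\mu(1^n\mid y)/\rho(1^n\mid y)\ge ct^{n-3}$. Using (A.6) once more, we find $E_\mu2^{\alpha r}\ge ct^{\alpha(n-3)-3}\to\infty$. Q.E.D.

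**Proof of Theorem 3, part 2.** We begin with a construction valid for every $n$. Fix a consistent $\pi$. Replace $g$ by zero wherever $q$ is not positive. This can only decrease $g$, and it makes $g$ lower semicontinuous everywhere.

A *schedule* is a measurable map $\theta$ from the group of dyadic integers to the set of distributions on $A$. It defines a source $\mu^\theta$: choose $z$ according to Haar measure, and then draw the letters $X_t$ independently from $\theta(z+t)$. This source is stationary and ergodic, being a factor of the product of an ergodic rotation and a Bernoulli shift.

Schedules form a complete metric space under $\int\|\theta-\theta'\|\,dz$, and the probability $\mu^\theta(y)$ of each word is continuous in $\theta$. A schedule is *periodic* if it depends only on $z$ modulo a power of two $P$. We then identify it with a periodic sequence $\theta_t$. Periodic schedules are dense. The observations contain at most $\log P$ bits of information about $z\bmod P$, so the chain rule and Pinsker's inequality give

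$$\sum_{t\ge0}E\|\mu_t^\theta-\theta(z+t)\|^2\le2\ln P.\tag{A.8}$$

Let $G(c,i)$ be the set of schedules such that, for some $T\ge i$,

$$\mu^\theta\Bigl\{\frac1T\sum_{t<T}g_t(\mu^\theta,\pi)>c\Bigr\}>1-\frac1i.$$

By lower semicontinuity, this condition survives small changes in the probabilities of the words of length $T+n-1$. In particular, $G(c,i)$ is open. If $c_i\to c$ and $\theta\in\bigcap_iG(c_i,i)$, then $\mu^\theta$ satisfies (11).

**LEMMA 3.** Let $\theta$ have period $P$. Let $\Theta_0,\Theta_1,\dots$ be independent random distributions on $A$, each taking finitely many values, with $P$-periodic laws and $E\Theta_t=\theta_t$. Suppose that

$$c<\frac1P\sum_{t<P}E\,d\bigl(\Theta_t\otimes\dots\otimes\Theta_{t+n-1},\ \theta_t\otimes\dots\otimes\theta_{t+n-1}\bigr).\tag{A.9}$$

Let $P_T$ be the least power of two not less than $P(T+n)$, and let $\Theta^T$ be the periodic repetition of $\Theta_0,\dots,\Theta_{P_T-1}$. Then, for each $i$, the probability that $\Theta^T\in G(c,i)$ tends to 1 as $T\to\infty$.

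**Proof.** Draw $\Theta^T$, then $z$, then the letters. Given $z$, the pairs $(\Theta^T(z+t),X_t)$, $t<T+n$, are independent, and $X_t$ has distribution $\theta(z+t)$. Thus $(z,X_0^{T+n-1})$ has the same law as under the schedule $\theta$. Consistency, (A.8), and (b) give

$$\frac1T\sum_{t<T}E\Bigl\|\pi_t^n-\bigotimes_{j<n}\theta(z+t+j)\Bigr\|\to0.$$

Since $\ln P_T=o(T)$, applying (A.8) and (b) to each realization of $\Theta^T$ gives

$$\frac1T\sum_{t<T}E\Bigl\|(\mu^{\Theta^T})_t^n-\bigotimes_{j<n}\Theta^T(z+t+j)\Bigr\|\to0.$$

Let $g_t^*$ be the value of $g$ when the true and predicted distributions are replaced by these two products. Its arguments range over a fixed finite set. Hence, for any $M$ and $\eta>0$, we have $g_t\ge\min(g_t^*,M)-\eta$ whenever both distances above are small enough.

By the law of large numbers for $n$-dependent variables, the time average of $\min(g_t^*,M)$ converges in probability to a constant. As $M\to\infty$, this constant increases to the right side of (A.9). Therefore the joint probability that $T^{-1}\sum_{t<T}g_t>c$ tends to 1. Markov's inequality completes the proof of the lemma.

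Now let $n=1$, and suppose that (10) fails for some $\eta\in(0,1]$. For each $j$ there are a distribution $p^j$ and a positive distribution $q^j$ with

$$d(p^j,q^j)>\eta R(p^j,q^j)+j\|p^j-q^j\|.$$

Along a subsequence, $q^j$ converges to some $q^0$. Put

$$w_j=\frac1{2\bigl(R(p^j,q^j)+j\|p^j-q^j\|\bigr)},\qquad\tilde p^j=\frac{q^j-w_jp^j}{1-w_j}.$$

Then $\tilde p^j$ is a distribution and $w_jd(p^j,q^j)\ge\eta/2$. Let $\Xi^j$ equal $p^j$ with probability $w_j$, and $\tilde p^j$ otherwise. We have $E\Xi^j=q^j$ and

$$E\|\Xi^j-q^0\|\le e_j:=1/j+\|q^j-q^0\|\to0.$$

Let $\mathcal S$ be the closed set of schedules that equal $q^0$ on a set of measure at least $1/2$. By Baire's theorem, it suffices to show that each $G(\eta/5,i)\cap\mathcal S$ is dense in $\mathcal S$. The periodic schedules that equal $q^0$ on a set of positions of density greater than $1/2$ are dense in $\mathcal S$. Fix such a schedule $\theta^\circ$, and call this set of positions $Z$.

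Apply Lemma 3, with $\Theta_t$ an independent copy of $\Xi^j$ for $t\in Z$ and $\Theta_t=\theta_t^\circ$ elsewhere. The right side of (A.9) is at least $\eta/4$. The lemma and Markov's inequality provide a periodic $\theta'\in G(\eta/5,i)$ that lies within distance $2e_j$ of $\theta^\circ$ and agrees with it outside $Z$.

We must now return to $\mathcal S$. Let $a_0$ be the least positive coordinate of $q^0$. For $t\in Z$, put $\kappa_t=\min(1,\|\theta'_t-q^0\|/a_0)$. Then $\theta'_t\ge(1-\kappa_t)q^0$, so $\theta'_t=(1-\kappa_t)q^0+\kappa_ts_t$ for some distribution $s_t$.

Take a large power of two $L$. Independently for $t\in Z\cap[0,L)$, replace $\theta'_t$ by $s_t$ with probability $\kappa_t$, and by $q^0$ otherwise. Repeat the result with period $L$, obtaining $\theta''$. For each word $y$, the variable

$$\mu^{\theta''}(y)=\frac1L\sum_{t<L}\prod_{h<|y|}\theta''_{t+h}(y_h)$$

has mean $\mu^{\theta'}(y)$ and variance $O(1/L)$. Hence, with probability tending to 1 as $L\to\infty$, we have $\theta''\in G(\eta/5,i)$. By the law of large numbers, with probability tending to 1 it also differs from $\theta^\circ$ on a fraction at most $3e_j/a_0$ of the positions. For large $j$, such a schedule belongs to $\mathcal S$ and is as close to $\theta^\circ$ as desired. Q.E.D.

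**Proof of Proposition 3.** The assertions about $\tau$ follow from Lemma 2 and (a), since $2^{r(\mu,\tau,t,n)}\le m^nW_t^n(\tau)$.

For the converse, take $g(p,q,v)=p(v)/q(v)$ for positive $q$, and $g=0$ otherwise. Let $\mathcal S$ now be the closed set of schedules whose values are point masses. Its periodic elements are dense in it. For a periodic $\theta^\circ\in\mathcal S$ and $0<e<1$, put $\theta_t=(1-e)\theta_t^\circ+eu$. Let $\Theta_t$ be the point mass at $a$ with probability $\theta_t(a)$.

If $p$ is the point mass at $v$, then $d(p,q)=1/q(v)$. Each expectation in (A.9) therefore equals $\sum_vq(v)/q(v)=m^n$. Lemma 3 and Markov's inequality give an element of $G(m^n-1/i,i)\cap\mathcal S$ within distance $4e$ of $\theta^\circ$. These open sets are thus dense in $\mathcal S$, and Baire's theorem provides a schedule belonging to all of them. Q.E.D.

#### LITERATURE CITED

1. B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Probl. Inf. Transm.*, 24, No. 2, 87–96 (1988).
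2. R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, 27, No. 2, 199–207 (1981).
3. D. H. Bailey, *Sequential Schemes for Classifying and Predicting Ergodic Processes*, Ph.D. thesis, Stanford Univ. (1976).
4. P. Algoet, "Universal schemes for prediction, gambling and portfolio selection," *Ann. Probab.*, 20, 901–941 (1992); correction, 23, 474–478 (1995).
5. G. Morvai, S. Yakowitz, and P. Algoet, "Weakly convergent nonparametric forecasting of stationary time series," *IEEE Trans. Inf. Theory*, 43, 483–498 (1997).
6. G. Morvai and B. Weiss, "Forward estimation for ergodic time series," *Ann. Inst. H. Poincaré Probab. Statist.*, 41, No. 5, 859–870 (2005).
7. N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Inf. Theory*, 44, No. 6, 2124–2147 (1998).
8. P. Algoet, "The strong law of large numbers for sequential decisions under uncertainty," *IEEE Trans. Inf. Theory*, 40, 609–633 (1994).
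9. S. Kamath, A. Orlitsky, V. Pichapati, and A. T. Suresh, "On learning distributions from their samples," *Proc. 28th Conf. on Learning Theory* (2015).
10. Y. Hao, A. Orlitsky, and V. Pichapati, "On learning Markov chains," arXiv:1810.11754 (2018).
11. R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng, "U-calibration: Forecasting for an unknown agent," arXiv:2307.00168 (2023).
12. R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider, "Near-optimal regret in U-calibration for every proper loss," arXiv:2612.25866 (2026).
13. Y. Han, S. Jana, and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," arXiv:2106.13947 (2021).
14. I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, 3, 146–158 (1975).
15. D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 6, 1–8 (1956).
16. P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inf. Theory*, 39, 520–524 (1993).
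17. P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York (1980).
18. P. Billingsley, "Statistical methods in Markov chains," *Ann. Math. Statist.*, 32, 12–40 (1961).
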